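# Observation noise restores the curse of dimensionality in the inference of interaction laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distance-based interaction law of Hölder regularity $s$ can be learned from $M$ exact trajectories at the rate $M^{-s/(2s+1)}$, up to logarithms, in every dimension $d$. Experiments suggest that the estimators tolerate noise in positions and velocities. We show that the dimension-free rate does not survive such noise. For one observation time, Gaussian initial conditions, uniform position errors and Gaussian velocity errors, the minimax rate is exactly $M^{-s/(2s+d+4)}$, for any number of agents. For any number of observation times, and any additive noise whose density satisfies a mild square-integrability condition, no estimator beats $M^{-3s/(d-2)}$ when $d\ge3$ and the interaction range covers the swarm. This second bound extends to heterogeneous and second order systems.

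## 1 Introduction

Collective behavior in physics, biology and the social sciences is often modeled by agents that attract or repel each other according to their distance. The state of such a system has many coordinates, but its law, the interaction kernel, is a function of one variable.

Is the law as easy to learn as a function of one variable? Lu, Zhong, Tang and Maggioni [1], building on [2], showed that it is when trajectories are observed exactly. Their least squares estimator converges at the rate of one-dimensional regression, whatever the dimension of the state space. They also perturbed the observed positions and velocities with uniform noise, and found numerically that the estimates changed little. This suggests extending their theorem to noisy data.

We prove that no such extension is possible, for any estimator. In the Gaussian setting where [1] establishes coercivity, we find the minimax rate under uniform position errors. Its exponent decays like $s/d$, and it is attained by a corrected least squares estimator that reads only three numbers from each trajectory. We then give a second lower bound, based on the symmetries of the dynamics, which covers whole trajectories and general noise, including the additive noise used in [1].

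## 2 Learning interaction kernels

Consider $N\ge2$ agents in $\mathbb R^d$ obeying
$$\dot x_i=\frac1N\sum_{i'=1}^N K_\phi(x_{i'}-x_i),\qquad K_\phi(z):=\phi(|z|)\,z. \tag{1}$$
We collect the positions in a $d\times N$ matrix $X$, write (1) as $\dot X=f_\phi(X)$, and put $r_{ii'}=|x_{i'}-x_i|$. For matrices, $|\cdot|$ is the Frobenius norm.

The initial conditions of $M$ trajectories are drawn independently from a density $\mu_0$. At times $0=t_1<\dots<t_L=T$ we observe
$$Y^m_l=X^m(t_l)+\xi^m_l,\qquad V^m_l=\dot X^m(t_l)+\eta^m_l. \tag{2}$$
The goal is to estimate $\phi$. The density $\mu_0$ and the law of the errors are known.

### 2.1 Different noise models, and randomness

The errors are independent of the initial conditions and i.i.d. across trajectories. We use two assumptions.

- **(U) Uniform position errors.** The entries of the $\xi^m_l$ are i.i.d. uniform on $[-\sigma,\sigma]$, with $\sigma>0$. The $\eta^m_l$ are independent of them, centered, and of finite variance.
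- **(Q) General errors.** The $D=2LNd$ errors of one trajectory have a joint density $q$ with $\sum_{w\in\mathbb Z^D}\|q\|_{L^2(w+[0,1]^D)}<\infty$.

Assumption (Q) allows dependent errors. It holds for uniform, Laplace and Gaussian errors, and for every bounded density with bounded support. In the additive noise model of [1] all errors are uniform, and both assumptions hold.

### 2.2 Example: two agents

A heuristic count explains the exponent. Under (U), the error in $x_2-x_1$ has characteristic function $\prod_{k}\operatorname{sinc}^2(\sigma\omega_k)$, where $\operatorname{sinc}t=\sin t/t$. An oscillation of $\phi$ at frequency $\lambda$ is spread evenly over the sphere $|\omega|=\lambda$. The noise damps it by about $\lambda^{-2}$ within distance $O(1)$ of the coordinate axes, and by more elsewhere. These caps form a fraction $\lambda^{1-d}$ of the sphere, so a fraction $\lambda^{-d-3}$ of the energy survives. The usual variance $n/M$ at resolution $1/n$ thus becomes $n^{d+4}/M$.

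This count concerns only the conditional mean of the velocities, so it gives no lower bound. Position errors leave the law of the velocities untouched, and that law is informative. For instance, a positive increasing $\phi(r)r$ can be read off the quantiles of the speed. With three or more agents, oscillations in different distances can also cancel in products and produce low frequencies. A lower bound must hide the kernel from all these nonlinear statistics.

## 3 Learning Theory

Let $s=k+\alpha\ge1$, with $k$ an integer and $0<\alpha\le1$, and write $C^s=C^{k,\alpha}$. The admissible set is
$$\mathcal K^s_{R,S}=\{\phi:\ \operatorname{supp}\phi\subset[0,R],\ \|\phi(|\cdot|)\|_{C^s(\mathbb R^d)}\le S\}.$$
Away from $r=0$ this is the usual Hölder condition in one variable. For $s=1$ it is the Lipschitz admissible set of [1].

Constants $c,C>0$ never depend on $M$ or on the kernel. Unless stated otherwise, they may depend on all other parameters. Proofs are in the Supplemental Information.

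### 3.1 The risk and the coercivity condition

Let $\rho$ be the law of the initial distance of a uniformly chosen pair of agents. Define
$$\|\varphi\|_\rho^2=\int\varphi(r)^2r^2\,d\rho(r),\qquad \mathcal R_M=\inf_{\hat\phi}\sup_{\phi\in\mathcal K^s_{R,S}}\mathbb E\|\hat\phi-\phi\|_\rho, \tag{3}$$
where the infimum is over all estimators based on (2). For $L=1$ this is the loss in [1]. In general, the measure $\rho_T^L$ of [1] dominates $\rho/L$, so our lower bounds also hold for that loss, up to a factor $L^{-1/2}$.

Put $\langle\!\langle\varphi,\psi\rangle\!\rangle=\frac1N\mathbb E\langle f_\varphi(X),f_\psi(X)\rangle$, with $X\sim\mu_0$. If the initial positions are i.i.d., the coercivity condition of [1] holds:
$$\langle\!\langle\varphi,\varphi\rangle\!\rangle\ge\tfrac{N-1}{N^2}\|\varphi\|_\rho^2. \tag{4}$$
Indeed, each cross term in the expanded square equals $\mathbb E\big|\mathbb E[K_\varphi(x_2-x_1)\mid x_1]\big|^2\ge0$; see [5, Lemma 2.8]. The slow rates below are therefore not caused by a failure of coercivity.

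### 3.2 Optimal rates of convergence

Up to a constant, the expected least squares functional at time $0$ is $\langle\!\langle\varphi,\varphi\rangle\!\rangle-2\langle\!\langle\varphi,\phi\rangle\!\rangle$. The first term is known, and we estimate the second. For $\lambda>0$, let $\lambda_*$ be a positive multiple of $\pi/\sigma$ nearest to $\lambda$. When $\lambda\ne\lambda_*$, set
$$e_\lambda(y)=\frac{e^{i\lambda y}-e^{i\lambda_*y}}{\operatorname{sinc}(\sigma\lambda)}.$$
Let $y_1^m,y_2^m,v^m$ be the first coordinates of the observed initial positions of agents 1 and 2, and of the observed initial velocity of agent 1. With $\mathcal Fg(\omega)=\int e^{i\langle\omega,z\rangle}g(z)\,dz$, define a real vector field $\hat b_n$ by
$$\mathcal F\hat b_n(\omega)=i\hat\beta(|\omega|)\frac{\omega}{|\omega|}\mathbf 1_{|\omega|\le n},\qquad \hat\beta(\lambda)=\frac{N-1}{NM}\sum_{m=1}^M v^m\operatorname{Im}\big(e_\lambda(y^m_2)\overline{e_\lambda(y^m_1)}\big).$$
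The estimator is a measurable minimizer
$$\hat\phi_n\in\operatorname*{arg\,min}_{\varphi\in\mathcal K^s_{R,S}}\Big\{\langle\!\langle\varphi,\varphi\rangle\!\rangle-2\int\langle K_\varphi,\hat b_n\rangle\Big\}. \tag{5}$$
It exists because the admissible set is compact in the uniform norm.

**Theorem 3.1.** *Assume (U), and let the initial positions be i.i.d. with a radial Schwartz density $\gamma$. Suppose that $\gamma>0$ everywhere, or that $2s<d+4$. Then, with $n=M^{1/(2s+d+4)}$,*
$$\sup_{\phi\in\mathcal K^s_{R,S}}\mathbb E\|\hat\phi_n-\phi\|_\rho\le C M^{-\frac{s}{2s+d+4}}.$$

Our main result is that this rate cannot be improved, even by using all coordinates of all agents.

**Theorem 3.2.** *Let $d\ge1$, $N\ge2$, $s\ge1$, $R,S>0$ and $L=1$. Let $\mu_0$ be standard Gaussian. Assume (U), with i.i.d. $\mathcal N(0,\tau^2)$ velocity errors, $\tau>0$. Then*
$$cM^{-\frac{s}{2s+d+4}}\le\mathcal R_M\le CM^{-\frac{s}{2s+d+4}}.$$

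The exponent $s/(2s+1)$ of [1] was extended to heterogeneous and second order systems in [3, 4]. Wang, Seroussi and Lu [5] proved that it is minimax when velocities are noisy and positions exact. By Theorem 3.2, position errors of any fixed size add $d+3$ to its denominator.

Noisy positions have been studied numerically in [1, 3, 6]. Inoue and Kalise [7] prove error bounds for a finite dictionary, with a term in the noise variance that does not vanish as the sample grows. We know of no earlier result showing that observation noise makes the exponent for radial kernels depend on $d$.

The closest statistical result is that of Fan and Truong [8] on regression with errors in variables. For $d=1$ our exponent is theirs, for errors of smoothness order two. Their lower bound perturbs the joint density of covariate and response. We cannot do this, since our response is a deterministic function of the state plus noise of known law. Deconvolution across zeros of a characteristic function is treated in [9, 10]. Recovering a radial function from one projection, at a cost of $(d-1)/2$ derivatives, is classical in tomography [11].

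### 3.3 Lower bounds for whole trajectories

When $L>1$, the data depend on the kernel through the nonlinear flow. Bounded velocity errors also have sharp edges, which an estimator might exploit. The next theorem covers both possibilities.

**Theorem 3.3.** *Let $d\ge3$, $N\ge2$, $s\ge1$, and let $L$ and $T$ be arbitrary. Let $\mu_0$ be any Schwartz density on $\mathbb R^{d\times N}$, and suppose that*
$$\mathbb P\big(\max_{i,i'}r_{ii'}(0)>R/4\big)\le\frac1{8M}. \tag{6}$$

*(a) Under (Q), with $c$ independent of $R$,*
$$\mathcal R_M\ge c\,M^{-\frac{3s}{d-2}}.$$

*(b) If all errors are i.i.d. uniform on $[-\sigma,\sigma]$, $0<\sigma\le1$, then, with $c$ independent of $R$, $L$ and $\sigma$,*
$$\mathcal R_M\ge c\,(\sigma/L)^{\frac{4sd}{d-2}}M^{-\frac{3s}{d-2}}.$$

Condition (6) holds with a fixed $R$ if $\mu_0$ has compact support, and with $R=C\sqrt{\log 2M}$ if $\mu_0$ is Gaussian.

The proof compares truncations of the two kernels $\pm\epsilon\cos(n\log r)$. Dilation by $e^{\pi/n}$ maps the trajectories of one exactly onto those of the other, and both flows commute with rotations. These two facts bound the total variation distance between the noisy observations by $Cn^{-(d-2)/2}$, with no expansion of the flow.

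## 4 Extensions: heterogeneous agent systems, first and second order

Let agent $i$ have a known type $k_i$, and let $N_k$ be the number of agents of type $k$. Consider
$$\dot x_i=F_i\quad\text{or}\quad \ddot x_i=-\nu_i\dot x_i+F_i,\qquad F_i=\sum_{i'}\frac1{N_{k_{i'}}}\phi_{k_ik_{i'}}(r_{ii'})(x_{i'}-x_i), \tag{7}$$
with known friction coefficients $\nu_i\ge0$. The predator–swarm systems of [1] have this form. Fix a pair of types $(k,k')$ realized by two distinct agents. Define $\mathcal R_M^{kk'}$ as in (3) for the kernel $\phi_{kk'}$, using the distances between agents of these types.

**Proposition 4.1.** *Let $d\ge3$ and assume (Q). Let the initial state, which includes the velocities in the second order case, have a smooth compactly supported density. For $R$ larger than a constant, $\mathcal R^{kk'}_M\ge cM^{-3s/(d-2)}$. This holds even if all other kernels are known to vanish.*

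## 5 Examples

**Particles in the plane.** The convergence experiment in [1] has $d=2$ and is compared with the exponent $2/5$, which corresponds to $s=2$. For these values, Theorem 3.2 gives the exponent $1/5$. In its setting, accuracy $\varepsilon$ requires order $\varepsilon^{-5}$ samples instead of $\varepsilon^{-5/2}$.

**A bounded swarm with uniform noise.** Let the initial positions be i.i.d. with a smooth radial density supported in the ball of radius $R/8$. Let all errors be uniform, as in [1]. If $d\ge3$ and $d>2s-4$, then for every $N$, $L$ and $T$,
$$cM^{-\frac{3s}{d-2}}\le\mathcal R_M\le CM^{-\frac s{2s+d+4}}.$$
Both exponents are of order $s/d$. For Lipschitz kernels and $d\ge12$, the rate $(\log M/M)^{1/3}$ of [1] is unattainable. Even if $L/\sigma$ grows like $M^{1/d}$, the risk is at least $cM^{-7s/(d-2)}$.

## 6 Discussion and Conclusion

The dimension-free theory of kernel learning depends on accurate positions. Under additive observation noise, a kernel of one variable can require a sample size exponential in $d$, namely $\varepsilon^{-\Theta(d/s)}$. This does not contradict the experiments in [1], which concern particular kernels in low dimension.

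We determined the exact exponent only for one observation time and Gaussian velocity errors. For whole trajectories, our two exponents differ by a factor that tends to 3 as $d\to\infty$, and the lower bound needs (6). Short-range kernels observed at several times, multiplicative noise, and an unknown initial density are not treated here.

---

# Supplemental Information (SI)

## 7 The upper bound

**Proof of Theorem 3.1.** Let $p=\gamma*\gamma$, the density of $x_2-x_1$. By exchangeability,
$$\langle\!\langle\varphi,\phi\rangle\!\rangle=\tfrac{N-1}N\,\mathbb E\langle K_\varphi(x_2-x_1),f_\phi(X)_1\rangle=\int\langle K_\varphi,b\rangle,$$
where $b(z)=\frac{N-1}N\,p(z)\,\mathbb E[f_\phi(X)_1\mid x_2-x_1=z]$. Explicitly,
$$b(z)=\tfrac{N-1}{N^2}\Big(p(z)K_\phi(z)+(N-2)\int\gamma(x+z)\gamma(x)\,\mathbb E K_\phi(x_3-x)\,dx\Big).$$
The fields $K_\phi$ and $pK_\phi$ are bounded in $C^s$ and supported in a fixed ball. The last term is the convolution of $\gamma$ with a function bounded in $L^1$. By Jackson's inequality and the decay of $\mathcal F\gamma$,
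$$\|\mathcal FK_\phi\|_{L^2(|\omega|>\lambda)}+\|\mathcal Fb\|_{L^2(|\omega|>\lambda)}\le C\lambda^{-s},\qquad\lambda\ge1. \tag{8}$$

The field $b$ is real, and $b(Oz)=Ob(z)$ for every orthogonal $O$. Hence $\mathcal Fb(\omega)=i\beta(|\omega|)\omega/|\omega|$ with $\beta$ real. Evaluating on the first axis, and marking first coordinates by a superscript, gives
$$\beta(\lambda)=\tfrac{N-1}N\,\mathbb E\big[\dot x_1^{(1)}\sin\big(\lambda(x_2^{(1)}-x_1^{(1)})\big)\big].$$

Since $\operatorname{sinc}(\sigma\lambda_*)=0$, a uniform error $\xi$ satisfies $\mathbb E\,e_\lambda(x+\xi)=e^{i\lambda x}$. So $\hat\beta(\lambda)$ is unbiased for $\beta(\lambda)$. If $\sigma\lambda\le\pi/2$, then $\operatorname{sinc}(\sigma\lambda)\ge2/\pi$. Otherwise $|\sin\sigma\lambda|\ge\frac2\pi\sigma|\lambda-\lambda_*|$. In both cases $|e_\lambda(y)|\le\pi(1+\lambda|y|)$. Therefore $\operatorname{Var}\hat\beta(\lambda)\le C(1+\lambda)^4/M$, and
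$$\mathbb E\|\mathcal F(\hat b_n-b)\|^2_{L^2(|\omega|\le\lambda)}\le C\lambda^{d+4}/M,\qquad1\le\lambda\le n. \tag{9}$$

Put $\Delta=\hat\phi_n-\phi$. Comparing the functional (5) at $\hat\phi_n$ and at $\phi$, and using (4), gives
$$c\|\Delta\|_\rho^2\le\langle\!\langle\Delta,\Delta\rangle\!\rangle\le2\int\langle K_\Delta,\hat b_n-b\rangle. \tag{10}$$
Note that $n^{d+4}/M=n^{-2s}$.

If $\gamma>0$, then $p\ge c$ on the ball of radius $R$, so $\|K_\Delta\|_2\le C\|\Delta\|_\rho$. Thus $\mathbb E\|\Delta\|_\rho\le C\,\mathbb E\|\hat b_n-b\|_2\le Cn^{-s}$ by (8) and (9).

If $2s<d+4$, apply Plancherel's theorem in (10). Split the frequencies into the unit ball, dyadic shells up to $n$, and $\{|\omega|>n\}$. Cauchy–Schwarz on each piece, with (8), (9) and $\|K_\Delta\|_2\le C$, gives
$$\mathbb E\|\Delta\|_\rho^2\le CM^{-1/2}\sum_{1\le2^j\le2n}2^{j(\frac{d+4}2-s)}+Cn^{-2s}\le Cn^{-2s}.\qquad\square$$

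## 8 The sharp lower bound

We work under the assumptions of Theorem 3.2. Dividing the velocities by $\tau$ only changes $S$ and the scale of the loss, so we take $\tau=1$.

### 8.1 The hypotheses

Fix a nonzero $A_0\in C_c^\infty((0,2^{-d-2}))$ with $0\le A_0\le1$. With $\mathsf T_hg=g(\cdot-h)$, define
$$A=\prod_{l=1}^{d+2}(I-\mathsf T_{2^{-l}})A_0.$$
This is a sum of disjointly supported translates of $A_0$ in $(0,1)$, with the Prouhet–Thue–Morse signs [12]. For odd $k$, the power $A^k$ is therefore given by the same formula with $A_0^k$ in place of $A_0$. Since $(I-\mathsf T_h)g=(g*\mathbf 1_{[0,h]})'$, we obtain
$$A^k\text{ is the }(d+2)\text{-th derivative of a function in }C_c^\infty((0,1)),\text{ for every odd }k. \tag{11}$$

For large $n$, let $J$ be the set of integers $j$ with $[j,j+1]\subset[nR^2/4,nR^2]$. For $\theta\in\{\pm1\}^J$ put
$$G_\theta(u)=\sum_{j\in J}\theta_jA(nu-j),\qquad\phi_\theta(r)=\epsilon\,G_\theta(r^2),\qquad\epsilon=c_0n^{-s}.$$
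Derivatives of $\phi_\theta(|\cdot|)$ of order $k$ are $O(\epsilon n^k)$. For small $c_0$ we thus have $\phi_\theta\in\mathcal K^s_{R,S}$, $\epsilon n\le1$ and $|f_{\phi_\theta}|\le C\epsilon\le1$.

Let $P_\theta$ be the law of one observation $(Y,V)$, and let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Proposition 8.1.** *If $\theta$ and $\theta'$ differ in one coordinate, then $H^2(P_\theta,P_{\theta'})\le C\epsilon^2n^{-d-4}$.*

**Proof of Theorem 3.2.** The upper bound is Theorem 3.1. For the lower bound, take $n=C_1M^{1/(2s+d+4)}$ with $C_1$ large. By Proposition 8.1, neighboring laws of the full sample are at total variation distance at most $\sqrt M\,H(P_\theta,P_{\theta'})\le1/2$. Assouad's lemma [13, Theorem 2.12] then states that every estimator $\hat\theta$ has $\max_\theta\mathbb E\,d_H(\hat\theta,\theta)\ge|J|/4$, where $d_H$ is the Hamming distance.

Given $\hat\phi$, let $\phi_{\hat\theta}$ be a nearest hypothesis. The density of $\rho$ is bounded below on $[R/2,R]$, and $|J|\asymp n$. Hence
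$$2\|\hat\phi-\phi_\theta\|_\rho\ge\|\phi_{\hat\theta}-\phi_\theta\|_\rho\ge c\epsilon\sqrt{d_H(\hat\theta,\theta)/|J|}\ge c\epsilon\,d_H(\hat\theta,\theta)/|J|.$$
Thus $\mathcal R_M\ge c\epsilon$. $\square$

### 8.2 Conditional moments of the velocities

We call an unordered pair of agents an edge. Proposition 8.1 rests on the following estimate.

**Lemma 8.2.** *Fix a polynomial $P$ and an odd $k\le d+2$. Let $j\in J$, and let $\Gamma$ be a set of edges not containing $\{1,2\}$. For each $e\in\Gamma$, let $G_e$ be a power of some $G_\theta$, with exponent between $1$ and $d+2$. Put*
$$F(X)=A^k(nr_{12}^2-j)\prod_{e\in\Gamma}G_e(r_e^2).$$
*Then $\big\|\mathbb E[P(X)F(X)\mid Y]\big\|_{L^2(\mathbb P)}\le Cn^{|\Gamma|-(d+4)/2}$.*

**Proof.** *Localization.* Let $q_0$ be the density of the position errors. The squared norm in question is $\int|q_0*(\mu_0PF)|^2/(q_0*\mu_0)$.

Use a smooth periodic partition of unity to write $\mu_0P=\sum_{w\in\mathbb Z^{dN}}a_w$, with $a_w$ supported in $w+[-1,1]^{dN}$. Then $\|a_w\|_{C^{4d+1}}\le Ce^{-|w|^2/2+C|w|}$. On the support of $q_0*(a_wF)$ we have $q_0*\mu_0\ge ce^{-|w|^2/2-C|w|}$. Since $\sum_we^{-|w|^2/4+C|w|}<\infty$, the triangle inequality reduces the lemma to
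$$\|q_0*(aF)\|_2\le Cn^{|\Gamma|-(d+4)/2}, \tag{12}$$
for all $a$ supported in a cube of side 2 with $\|a\|_{C^{4d+1}}\le1$.

Convolution in the position of any one agent is a contraction of $L^2$. We may therefore convolve in some positions only, provided the bound is uniform in the others, which we freeze.

*The radial factor.* Let $U(z)=A^k(n|z|^2-j)$. It is supported in a shell of volume $O(1/n)$ inside $\{R/2\le|z|\le R\}$, so $\|U\|_1+\|U\|_2^2\le C/n$. By (11),
$$U=n^{-d-2}\Big(\frac{z\cdot\nabla}{2|z|^2}\Big)^{d+2}U_*,$$
with $U_*$ uniformly bounded and supported in the same shell. Integration by parts gives $\|U\|_{H^{-d-2}}\le Cn^{-d-5/2}$. By interpolation, $\|U\|^2_{H^{-t}}\le Cn^{-1-2t}$ for $0\le t\le d+2$.

The characteristic function of one agent's position error is bounded in modulus by $CW$, where $W(\omega)=\prod_{l=1}^d(1+|\omega_l|)^{-1}$. For $\ell=1,2$,
$$\int_{\mathbb S^{d-1}}W(\lambda\vartheta)^{2\ell}\,d\vartheta\le C(1+\lambda)^{-2\ell-(d-1)}.$$
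To see this, split the sphere according to which coordinate is largest in modulus. That coordinate contributes $C(1+\lambda)^{-2\ell}$. The other $d-1$ coordinates parametrize the piece with bounded Jacobian, and each integrates to at most $C(1+\lambda)^{-1}$. As $\mathcal FU$ is radial,
$$\|W^\ell\mathcal FU\|_2\le C\|U\|_{H^{-\ell-(d-1)/2}}\le Cn^{-\ell-d/2},\qquad\ell=1,2. \tag{13}$$

*Case 1: no edge of $\Gamma$ meets agent 1 or 2.* Freeze $x_3,\dots,x_N$. Then $F$ is $U(x_1-x_2)$ times a constant of modulus at most one, and
$$\mathcal F(aU)(\omega_1,\omega_2)=(2\pi)^{-d}\int\mathcal FU(\zeta)\,\mathcal Fa(\omega_1-\zeta,\omega_2+\zeta)\,d\zeta.$$
We have $W(\omega)\le W(\zeta)(1+|\omega-\zeta|)^d$ and $|\mathcal Fa|\le C(1+|\cdot|)^{-4d-1}$. Hence
$$W(\omega_1)W(\omega_2)|\mathcal F(aU)|\le C\int\frac{W(\zeta)^2|\mathcal FU(\zeta)|}{(1+|(\omega_1-\zeta,\omega_2+\zeta)|)^{2d+1}}\,d\zeta.$$
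By Schur's test, the right side has $L^2$ norm at most $C\|W^2\mathcal FU\|_2$. Now (13) gives (12).

*Case 2: $\Gamma$ meets exactly one of the two agents, say agent 2.* Freeze $x_2,\dots,x_N$. The same argument in $x_1$ alone gives the bound $C\|W\mathcal FU\|_2\le Cn^{-1-d/2}$. This implies (12), because $|\Gamma|\ge1$.

*Case 3: $\Gamma$ meets both agents.* Here $|\Gamma|\ge2$. Freeze $x_3,\dots,x_N$. The noise density is square integrable, so by Plancherel's theorem it suffices to prove
$$\|\mathcal F(aF)\|_\infty\le Cn^{(|\Gamma|-2)/2-d/2}, \tag{14}$$
where the transform is in $x=(x_1,x_2)$. For $d\le2$ this follows from $\|aF\|_1\le C/n$. Let $d\ge3$.

Expand every factor of $F$ that involves agent 1 or 2 by Fourier inversion in its squared distance. Let $t$ be the frequency for $r_{12}^2$, and $t_{1i},t_{2i}$ those for the other edges. The resulting phase has quadratic part $\mathsf H\otimes I_d$, where
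$$\mathsf H=\begin{pmatrix}u&-t\\-t&v\end{pmatrix},\qquad u=t+\sum_it_{1i},\qquad v=t+\sum_it_{2i}.$$
Translate the support of $a$ to the origin, write $a=e^{-|x|^2}\tilde a$, and expand $\tilde a$ in plane waves, noting that $\|\mathcal F\tilde a\|_1\le C$. The Gaussian integral formula bounds the integral in $x$ by $C|\det(I-i\mathsf H)|^{-d/2}$, uniformly in the linear part of the phase. Since
$$|\det(I-i\mathsf H)|^2=1+|\mathsf H|^2+(\det\mathsf H)^2\ge t^2+(uv-t^2)^2,$$
this is at most $Ck_t(uv)$, where $k_t(y)=(|t|+|y-t^2|)^{-d/2}$. Therefore
$$\|\mathcal F(aF)\|_\infty\le\frac Cn\int|\mathcal F(A^k)(t/n)|\iint g_1(u-t)\,g_2(v-t)\,k_t(uv)\,du\,dv\,dt. \tag{15}$$
Here $g_1$ is the convolution of the functions $|\mathcal FG_e|$ over the edges of $\Gamma$ at agent 1, and $g_2$ is defined likewise for agent 2.

We have $\|\mathcal FG_e\|_2\le C$ and $\|\mathcal FG_e\|_1^2\le C\|G_e\|_2\|G_e'\|_2\le Cn$. Young's inequality gives $\|g_1\|_2\|g_2\|_2\le Cn^{(|\Gamma|-2)/2}$. Cauchy–Schwarz with the weights $|u/v|^{\pm1/4}$ bounds the double integral in (15) by
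$$\|g_1\|_2\|g_2\|_2\int k_t(y)|y|^{-1/2}\,dy.$$
In the last integral, the region $|y|\ge t^2/2$ contributes at most $C|t|^{-1}|t|^{1-d/2}$. The rest contributes at most $C|t|(|t|+t^2)^{-d/2}$. Both are at most $C|t|^{-d/2}$. Finally, by (11),
$$\frac1n\int|\mathcal F(A^k)(t/n)|\,|t|^{-d/2}\,dt\le Cn^{-d/2}.$$
This proves (14). $\square$

**Proof of Proposition 8.1.** Write $f_\theta=f_{\phi_\theta}(X)$. The density of $P_\theta$ with respect to the law of $(Y,V)$ under the zero kernel is
$$\Lambda_\theta(y,v)=\mathbb E\big[e^{\langle v,f_\theta\rangle-|f_\theta|^2/2}\,\big|\,Y=y\big]\ge e^{-|v|-1}.$$
So $(\sqrt{\Lambda_\theta}-\sqrt{\Lambda_{\theta'}})^2\le e^{|v|+1}(\Lambda_\theta-\Lambda_{\theta'})^2$. Expand the exponential in powers of $f_\theta$ through degree $d+2$. The coefficients are polynomials in $v$, and the remainder is at most $C\epsilon^{d+3}(1+|v|)^{d+3}e^{|v|}$. Under the zero kernel, $V$ is Gaussian and independent of $Y$. Integrating gives
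$$H^2(P_\theta,P_{\theta'})\le C\sum_{1\le|\alpha|\le d+2}\big\|\mathbb E[f_\theta^\alpha-f_{\theta'}^\alpha\mid Y]\big\|^2_{L^2(\mathbb P)}+C\epsilon^{2d+6},$$
where $\alpha$ is a multi-index. The last term is at most $C\epsilon^2n^{-d-4}$, because $\epsilon\le1/n$.

Each monomial $f^\alpha_\theta$ is a finite sum of terms $\epsilon^{|\alpha|}P(X)\prod_eG_\theta(r_e^2)^{k_e}$, with $\sum_ek_e=|\alpha|$ and $P$ a polynomial independent of $n$ and $\theta$. Replace $\theta$ by $\theta'$ one edge at a time. If they differ at $j$, then $G_\theta^k-G_{\theta'}^k$ vanishes for even $k$ and equals $\pm2A^k(n\,\cdot-j)$ for odd $k$.

After relabeling the agents, $f_\theta^\alpha-f_{\theta'}^\alpha$ is thus a sum of boundedly many terms $\epsilon^{|\alpha|}PF$ as in Lemma 8.2, with $|\Gamma|\le|\alpha|-1$. Each contributes at most
$$C\epsilon^2(\epsilon n)^{2|\alpha|-2}n^{-d-4}\le C\epsilon^2n^{-d-4}.\qquad\square$$

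## 9 The lower bound for whole trajectories

Throughout this section $d\ge3$ and $\kappa=(d-2)/2$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$.

### 9.1 Averaging over rotations

Stationary phase for linear functions on compact groups and their orbits is classical; see [14]. We prove the uniform bound that we need.

**Lemma 9.1.** *For every smooth $a$ on $O(d)$ and every real $d\times d$ matrix $B$,*
$$\Big|\int_{O(d)}a(O)e^{i\operatorname{tr}(OB)}\,dO\Big|\le C_d\,(1+|B|)^{-\kappa}\|a\|_{W^{d,1}}.$$

**Proof.** We may assume $B=\lambda B_0$, with $|B_0|=1$ and $\lambda\ge1$. By compactness and a partition of unity, it suffices to treat $B_0$ near a given $B_*$, and $a$ supported near a given $O_*$. Use the chart $O=e^\Omega O_*$, with $\Omega$ antisymmetric, and put $\Sigma=O_*B_*$.

If $\Sigma$ is not symmetric, the phase $\operatorname{tr}(e^\Omega\Sigma)$ has nonzero gradient at $0$, and we integrate by parts $d$ times.

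Otherwise let $\varsigma_1,\dots,\varsigma_d$ be the eigenvalues of $\Sigma$, with $\varsigma_1\ne0$. In an eigenbasis, the quadratic part of the phase is $-\frac12\sum_{j<l}(\varsigma_j+\varsigma_l)\Omega_{jl}^2$. If exactly $k$ eigenvalues equal $-\varsigma_1$, at least $(d-1-k)+\binom k2\ge d-2$ of these coefficients are nonzero. Select $d-2$ corresponding coordinates and freeze the others.

By the Morse lemma with parameters [15, §1.2], a smooth local change of the selected coordinates turns the phase into a constant plus a nondegenerate quadratic form. This change depends smoothly on $B_0$ and on the frozen coordinates. If $\tilde a$ is the new amplitude on $\mathbb R^{d-2}$, Parseval's identity bounds the integral over the selected coordinates by
$$C\lambda^{-\kappa}\|\mathcal F\tilde a\|_1\le C\lambda^{-\kappa}\|\tilde a\|_{W^{d-1,1}}.$$
Integrate over the frozen coordinates. $\square$

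For $g\in C_c^\infty(\mathbb R^{d\times N})$, put
$$\|g\|_{(k)}=\sum_{|\alpha|\le k}\int|X|^{|\alpha|}|\partial^\alpha g|\,dX.$$
Let $B(X)$ be a continuous $d\times d$ matrix function with $B(OX)=OB(X)$ for all $O\in O(d)$. For bounded measurable $\zeta$ and integers $0\le l\le d$,
$$\Big|\int g\,\zeta(|B|)\,(\operatorname{tr}B)^l\,e^{i\operatorname{tr}B}\,dX\Big|\le C\|g\|_{(d)}\sup_{\lambda\ge0}|\zeta(\lambda)|(1+\lambda)^{l-\kappa}, \tag{16}$$
with $C=C(d,N)$. To obtain this, substitute $OX$ for $X$ and average over $O$. For each $X$, apply Lemma 9.1 with $a(O)=g(OX)(\operatorname{tr}OB(X))^l$, and then integrate in $X$.

### 9.2 Log-periodic kernels

Let $\psi_\pm(r)=\pm\epsilon\cos(n\log r)$, where $n\ge1$ and
$$\epsilon(1+n)(1+T)\le1/2. \tag{17}$$
The fields $K_{\psi_\pm}$, extended by $0$ at the origin, are Lipschitz with constant $\epsilon(1+n)$.

Let $Z_\pm(X)$ be the $d\times2LN$ matrix of exact positions and velocities at the observation times, for the kernel $\psi_\pm$ and the initial condition $X$. By Gronwall's inequality, each entry of $Z_\pm$ is Lipschitz in $X$, with a constant independent of $n$, $\epsilon$ and $L$. With $h=\pi/n$ we have $\psi_\mp(e^hr)=\psi_\pm(r)$. Uniqueness of solutions gives
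$$Z_\pm(OX)=OZ_\pm(X),\qquad Z_\mp(e^hX)=e^hZ_\pm(X). \tag{18}$$

**Lemma 9.2.** *For $g\in C_c^\infty(\mathbb R^{d\times N})$, let $\nu_g$ be the image of $g\,dX$ under $Z_+$ minus its image under $Z_-$. Then*
$$\|\mathcal F\nu_g\|_\infty\le C(d,N)\,\|g\|_{(2d)}\,n^{-\kappa}.$$

**Proof.** Fix a frequency $\omega\in\mathbb R^{d\times2LN}$ and put $B_\pm(X)=Z_\pm(X)\omega^{\top}$. Then $\mathcal F\nu_g(\omega)=\sum_\pm\pm\int g\,e^{i\operatorname{tr}B_\pm}dX$. With $g_u(X)=e^{dNu}g(e^uX)$, define
$$I(u)=\sum_\pm\pm\int g_u\;\chi(e^u|B_\pm|/n)\;e^{ie^u\operatorname{tr}B_\pm}\,dX.$$
By (16) with $l=0$ and $\zeta=1-\chi(\cdot/n)$, we have $|\mathcal F\nu_g(\omega)-I(0)|\le C\|g\|_{(d)}n^{-\kappa}$.

The substitution $X'=e^hX$ and (18) give $I(u+h)=-I(u)$. The $d$-th difference of $I$ at $0$ with step $h$ therefore has modulus $2^d|I(0)|$, and so
$$2^d|I(0)|\le h^d\sup_u|I^{(d)}(u)|.$$
Differentiating under the integral writes $I^{(d)}(u)$ as a bounded number of integrals of the form (16). In each, $B=e^uB_\pm$, the amplitude is $\partial_u^kg_u$ with $k\le d$, and $\zeta$ is uniformly bounded and supported in $[0,2n]$. The norms $\|\cdot\|_{(k)}$ are invariant under $g\mapsto g_u$, so $\|\partial_u^kg_u\|_{(d)}\le C\|g\|_{(2d)}$. Thus $|I^{(d)}|\le C\|g\|_{(2d)}n^{d-\kappa}$. Since $h=\pi/n$, the lemma follows. $\square$

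Let $P_\psi$ denote the law of one noisy trajectory under the kernel $\psi$. Set $\ell=1$ in case (a) of Theorem 3.3, and $\ell=\sigma/L$ in case (b).

**Proposition 9.3.** *Under (17), $\mathrm{TV}(P_{\psi_+},P_{\psi_-})\le C\ell^{-2d}n^{-\kappa}$. In case (b), $C$ does not depend on $L$ or $\sigma$.*

**Proof.** Use a smooth periodic partition of unity at scale $\ell$ to write $\mu_0=\sum_jg_j$, with each $g_j$ supported in a cube of side $2\ell$. Since $\mu_0$ is a Schwartz function, $\sum_j\|g_j\|_{(2d)}\le C\ell^{-2d}$.

The difference of the two data densities is $\sum_jq*\nu_{g_j}$. By the Lipschitz bound on $Z_\pm$, each $\nu_{g_j}$ is supported in two cubes of side $C\ell$ in $\mathbb R^D$. In view of Lemma 9.2, it suffices to show that $\|q*\nu_{g_j}\|_1\le C\|\mathcal F\nu_{g_j}\|_\infty$.

In case (a), let $q_w$ be the restriction of $q$ to $w+[0,1)^D$. The support of $q_w*\nu_{g_j}$ has bounded volume. Cauchy–Schwarz and Plancherel's theorem give $\|q_w*\nu_{g_j}\|_1\le C\|q_w\|_2\|\mathcal F\nu_{g_j}\|_\infty$. Sum over $w$, using (Q).

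In case (b), the support of $q*\nu_{g_j}$ has volume at most
$$2(2\sigma)^D(1+C/L)^{2LNd}\le C(2\sigma)^D=C\|q\|_2^{-2}.$$
The same two inequalities then apply to $q$ itself. $\square$

### 9.3 Truncation and testing

**Proof of Theorem 3.3.** The measure $\rho$ has a density. Choose $r_1<r_2$ with $\rho([0,r_1])=1/4$ and $\rho([0,r_2])=1/2$. By (6), $R\ge4r_2$. For $0<\delta\le\min(1,r_1)$, put
$$\phi_\pm(r)=\psi_\pm(r)\,(1-\chi(2r/\delta))\,\chi(2r/R),\qquad\epsilon=c_0(\delta/n)^s.$$
These kernels are supported in $[\delta/2,R]$ and equal $\psi_\pm$ on $[\delta,R/2]$. Derivatives of $\phi_\pm(|\cdot|)$ of order $k$ are at most $C_k\epsilon(n/\delta)^k$. For a small $c_0=c_0(d,s,S,T)$, both kernels lie in $\mathcal K^s_{R,S}$, and (17) holds. By the Riemann–Lebesgue lemma, for $n$ larger than a constant,
$$\|\phi_+-\phi_-\|_\rho^2\ge4\epsilon^2\int_{r_1}^{r_2}\cos^2(n\log r)\,r^2\,d\rho\ge c\epsilon^2.$$

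Under $\psi_\pm$, subtracting two equations in (1) gives $|\dot x_i-\dot x_{i'}|\le\epsilon(1+n)r_{ii'}$. By (17), every distance changes by a factor less than 2 on $[0,T]$. If all initial distances lie in $[2\delta,R/4]$, the trajectories under $\phi_\pm$ and $\psi_\pm$ therefore coincide. The complementary event has probability at most $C\delta^d+1/(8M)$, by (6) and because each $x_i-x_{i'}$ has a bounded initial density. With Proposition 9.3, this gives
$$\mathrm{TV}(P_{\phi_+},P_{\phi_-})\le C\ell^{-2d}n^{-\kappa}+C\delta^d+\frac1{4M}.$$

Take $n=C_1(M\ell^{-2d})^{2/(d-2)}$ and $\delta=c_1M^{-1/d}$, with $C_1$ large and $c_1$ small. The right side is then at most $1/(2M)$, so the laws of the full sample are at total variation distance at most $1/2$. By the triangle inequality, every estimator satisfies
$$\mathbb E_+\|\hat\phi-\phi_+\|_\rho+\mathbb E_-\|\hat\phi-\phi_-\|_\rho\ge\tfrac12\|\phi_+-\phi_-\|_\rho\ge c\,\ell^{\frac{4sd}{d-2}}M^{-\frac sd-\frac{2s}{d-2}}.$$
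Since $s/d\le s/(d-2)$, both parts follow. $\square$

**Proof of Proposition 4.1.** Take $\phi_{kk'}=\psi_\pm$, and let the other kernels vanish. The symmetries (18) and the Lipschitz bound on $Z_\pm$ hold for (7). In the second order case the state has $2N$ columns, and rotations and dilations act on all of them. Lemma 9.2 and Proposition 9.3 therefore apply, and only the truncation step changes.

Since $|K_{\psi_\pm}(z)|\le\epsilon|z|$, the trajectories stay in a fixed ball on $[0,T]$. So all distances stay below $R/2$ when $R$ is large. For small $c_0$, the positions also stay within $C\epsilon\le\delta/2$ of the free trajectories, obtained with all kernels zero.

Free trajectories have bounded speed. They are constant in the first order case, and have the form $x_i(0)+c_i(t)\dot x_i(0)$ with deterministic $c_i$ in the second order case. Their pairwise differences thus have densities bounded uniformly in $t$.

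If a true distance falls below $\delta$, the corresponding free distance is below $C\delta$ at one of $O(1/\delta)$ equally spaced times. This has probability $O(\delta^{d-1})$. Taking $\delta=c_1M^{-1/(d-1)}$ in the preceding proof gives the exponent $\frac s{d-1}+\frac{2s}{d-2}\le\frac{3s}{d-2}$. $\square$
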